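# The Cost of Forward Splittings in Isokinetic Hybrid Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isokinetic hybrid Monte Carlo alternates straight drifts with kicks that turn the velocity, and it puts a Jacobian in the acceptance test. We study its cost when the velocity is drawn afresh at each iteration and the substeps are chosen independently of the state. The target is the $N$-dimensional spherical Student distribution with a fixed number $m\ge3$ of degrees of freedom. Every method built from consistent palindromic steps with nonnegative coefficients needs $\Omega(N)$ force evaluations to reach a small fixed accuracy from a certain warm start, whatever the step sizes and trajectory lengths. The integrator of Fang, Sanz-Serna and Skeel, run for a random duration, attains this order. Compositions of even order $q\ge4$, which contain backward substeps, need only $O(N^{1/2+1/q})$ evaluations from any warm start, also for elliptical Student targets of bounded condition number. The upper bounds follow from a theorem that assumes neither symmetry nor log-concavity. It requires convexity of a negative power of the density, a Poincaré inequality, and bounds on derivatives.

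## 1. Summary

The work of sampling a density $\rho_{\rm x}(x)\propto e^{-V(x)}$ on $\mathbb R^N$ by hybrid Monte Carlo (HMC) is usually dominated by evaluations of the force $F=-\nabla V$. The growth of their number with $N$ is therefore a basic measure of a method.

Fang, Sanz-Serna and Skeel [1] gave a framework for HMC without volume preservation and used it to construct an isokinetic method. On their test problem it was slightly better than Hamiltonian HMC. They left open how much the relaxed requirements could gain. Robnik, Cohn-Gordon and Seljak [2] later developed the same splitting into a self-tuning sampler. They report gains of two to seven over the No-U-Turn sampler, with the same $N^{1/4}$ scaling on Gaussian and product targets.

This article shows that, on a standard heavy-tailed target, the method of Ref. [1] can be improved almost quadratically. It also shows that no retuning of the splitting with nonnegative coefficients improves the exponent. For the spherical Student distribution, the expected number of force evaluations needed to reach a small fixed accuracy, from the worst warm start, is as follows.

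| Integrator | Force evaluations |
|---|---|
| Any consistent palindromic splitting with nonnegative coefficients | $\Omega(N)$ |
| The splitting of Ref. [1], with suitable random durations | $\Theta(N)$ |
| Its fourth-order composition | $O(N^{3/4})$ |
| Its composition of even order $q$ | $O(N^{1/2+1/q})$ |

The precise statement is Theorem 3.

The mechanism can be described heuristically. Choose the unit of length so that $|x|$ is typically of order one. The radial component of a random unit velocity is of order $N^{-1/2}$, so doubling $|x|$ takes a path of length $\sqrt N$. A virial identity allows a long accepted path a mean squared radial velocity of only $O(1/N)$. A straight drift of length $h$ already has a mean squared radial velocity of at least order $h^2$. Hence $h\lesssim N^{-1/2}$, and the path consists of $N$ drifts. A backward drift enters the identity with the opposite sign, which removes the obstruction.

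### 1.1 Discussion

Splittings with nonnegative coefficients cannot exceed order two [3], even with processing [4]. Those results concern the limit of small step size. Theorem 1 bounds the performance of the Markov chain itself. It holds for all step sizes and for coefficients that depend on $N$, so it also covers forward splittings designed for large steps [5]. Higher-order compositions go back to Refs. [6], and the scaling of Hamiltonian HMC on product targets is analyzed in Ref. [7].

The upper bound draws on several earlier ideas.

- Exponentially distributed durations come from randomized HMC [8].
- Test functions linear in the velocity, built from a Poisson equation, are the tool of hypocoercivity [9,10]. That theory gives square-root acceleration for exact Hamiltonian and Langevin dynamics with convex $V$.
- Bou-Rabee [11] obtained square-root dependence on the condition number for Metropolis-adjusted Hamiltonian HMC. That proof, like ours, ends with a weak Poincaré inequality [12].
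- Splitting the trace off the Hessian to treat Borell's convex measures follows Refs. [13].

The contributions here are the lower bound and the force-evaluation bound for the discretized, Metropolis-adjusted isokinetic method.

There are limitations. The lower bound does not cover partial refreshment or state-dependent trajectory lengths. The exponent $1/2+1/q$ is proved sharp only for $q=2$, and the constants are not optimized. Samplers designed for heavy tails [14] use transformations adapted to the target, and no comparison with them is claimed.

### 1.2 Outline of paper

Section 2 reviews the method and fixes notation. Section 3 gives the general lower and upper bounds, and Section 4 applies them to Student targets. Three supporting calculations are deferred to appendices.

## 2. Isokinetic HMC Methods

### 2.1 Dynamics

Put $n=N-1$ and $z=(x,u)$, where $|u|=1$. With arc length as time, the equations of Ref. [1] are $\dot z=f(z)$, where
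$$
f=f^{\rm A}+f^{\rm B},\qquad f^{\rm A}=(u,\,0),\qquad f^{\rm B}=\big(0,\,(I-uu^{\mathsf T})F/n\big).
$$
The flow preserves the product $\pi$ of $\rho_{\rm x}$ and the uniform law on the sphere. We write $\langle\cdot\rangle$ for the mean under $\pi$ and $\|\cdot\|$ for the norm of $L^2(\pi)$.

The flow $\Phi^{\rm A}_t$ of $f^{\rm A}$ is a *drift*, and the flow $\Phi^{\rm B}_t$ of $f^{\rm B}$ is a *kick*. Both are explicit for either sign of $t$. A drift has Jacobian 1. A kick has Jacobian [1]
$$
\Big(\cosh\frac{t|F|}{n}+\frac{u\cdot F}{|F|}\sinh\frac{t|F|}{n}\Big)^{-n}.
$$
Both are reversible with respect to $R(x,u)=(x,-u)$.

### 2.2 Methods from splittings

A *list* is a finite sequence of drifts and kicks with specified durations. A *method* is a probability law on lists that is unchanged by reversing their order.

One iteration from $x$ draws a uniform $u$ and a list, independently of each other and of $x$. It applies the composition $\Psi$ of the list to get $z'=(x',u')$. It then accepts $x'$ with probability
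$$
\alpha=\min\{1,e^{-W}\},\qquad e^{-W}=\frac{\rho_{\rm x}(x')}{\rho_{\rm x}(x)}\,\mathcal J\Psi(z),
$$
where $\mathcal J\Psi$ is the Jacobian.

Replacing $z$ by $R\circ\Psi(z)$ and reversing the list is an involution, and $\alpha$ is its Metropolis probability. The chain in $x$ is therefore reversible with respect to $\rho_{\rm x}$. For a fixed list and $z\sim\pi$, a change of variables gives
$$
\mathbb E[e^{-W}\chi(z')]=\langle\chi\rangle,\qquad\text{and hence}\qquad \mathbb E[\alpha\,\chi(z')]\le\langle\chi\rangle\quad\text{if }\chi\ge0. \tag{1}
$$

A *step of size $s$* is a palindromic list whose drift durations and kick durations each sum to $s$. A method is *forward* if its lists are concatenations of steps in which all durations are nonnegative. The step of Ref. [1] is
$$
\Psi^{(2)}_s=\Phi^{\rm B}_{s/2}\circ\Phi^{\rm A}_s\circ\Phi^{\rm B}_{s/2}.
$$
Steps of every even order $q$ are given by the recursion [6]
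$$
\Psi_s^{(q+2)}=\Psi^{(q)}_{\gamma s}\circ\Psi^{(q)}_{(1-2\gamma)s}\circ\Psi^{(q)}_{\gamma s},\qquad \gamma=\big(2-2^{1/(q+1)}\big)^{-1}.
$$
They contain backward substeps when $q\ge4$.

### 2.3 Cost and convergence

Let $\nu$ be the number of drifts in a list, adjacent drifts being counted as one. Let $\bar\nu$ be its mean. Each drift ends at a point where the force or the energy must be evaluated, so the *cost* of $k$ iterations is $k\bar\nu$.

Let $\mathcal P$ be the transition operator. Its Dirichlet form is
$$
\mathcal E(\phi)=\langle\phi\,(I-\mathcal P)\phi\rangle=\tfrac12\,\mathbb E\big[\alpha\,(\phi(x')-\phi(x))^2\big],\qquad z\sim\pi.
$$
An initial law is *$M$-warm* if its density relative to $\rho_{\rm x}$ is at most $M$.

## 3. General Theory

### 3.1 Forward methods

The slow observable is
$$
\phi_*(x)=\min\{1,\max\{0,\log|x|\}\}.
$$

**Theorem 1.** *Let $N\ge3$ and $m\ge0$. Suppose that $V$ is smooth and spherically symmetric, and that $x\cdot\nabla V\le N+m$ everywhere. Then every forward method satisfies*
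$$
\mathcal E(\phi_*)\le C\,(m+1)\,\bar\nu/N,
$$
*where $C$ is an absolute constant.*

The theorem rests on a deterministic inequality. Put
$$
r=|x|,\qquad \tanh\xi=u\cdot x/r,\qquad \delta=(m+1)/n .
$$

**Lemma 1.** *Let $V$ be as in Theorem 1. Apply a forward list with $\nu$ drifts to a state in which $x$ and $u$ are linearly independent. The initial and final values of $(r,\xi)$ satisfy*
$$
\min\{1,\log^2(r'/r)\}\le C\nu\,(\xi^2+\xi'^2+\delta), \tag{2}
$$
*where $C$ is an absolute constant.*

*Proof of Theorem 1.* Under $\pi$, the variable $\xi$ has density proportional to $\cosh^{-n}\xi$. Integration by parts gives
$$
n\langle\xi\tanh\xi\rangle=1,\qquad n\langle\xi^3\tanh\xi\rangle=3\langle\xi^2\rangle .
$$
Since $\xi\coth\xi\le1+\xi^2/3$, we get $\langle\xi^2\rangle\le(1+\langle\xi^2\rangle)/n$, that is, $\langle\xi^2\rangle\le1/(N-2)$. By Eq. (1), every fixed list has
$$
\mathbb E[\alpha\,(\xi^2+\xi'^2)]\le2/(N-2).
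$$
The squared change of $\phi_*$ is at most the left side of Eq. (2). Multiply that inequality by $\alpha$ and average, first over $z$ and then over the list. ∎

#### 3.1.1 Derivation of Lemma 1

*A monotone quantity.* During a drift, $u\cdot x=r\tanh\xi$ increases at unit rate, so
$$
\dot r=\tanh\xi,\qquad \dot\xi=1/r,\qquad \frac{d}{dt}(r\xi)=1+\xi\tanh\xi .
$$
A kick of duration $b\ge0$ fixes $r$ and changes $\xi$ by $-b\,(\partial_rV)/n$. It therefore lowers $r\xi$ by at most $(1+\delta)b$. Neither substep makes $x$ and $u$ linearly dependent, so $r>0$ and $\xi$ is finite throughout.

Let $t\in[0,T]$ be the drift time elapsed, and let $d(t)$ be $t$ minus the kick time elapsed. Then $d=0$ before and after every step. Within a step, $d$ is antisymmetric about the midpoint because the step is palindromic. Thus
$$
\int_0^T d(t)\,dt=0. \tag{3}
$$
Define $Z=r\xi-(1+\delta)d$. Kicks do not decrease $Z$, and during drifts $\dot Z=\xi\tanh\xi-\delta$.

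The hypothesis and the conclusion are unchanged by rescaling lengths, so assume that the largest value of $r$ on the path is 1. Let $a$ be the sum of the initial and final values of $|\xi|$, and put $\epsilon=a+\delta T$. At the two ends of the path, $Z=r\xi$. The quantity $Z+\delta t-\int_0^t\xi\tanh\xi$ is nondecreasing, and so is $Z+\delta t$. Consequently,
$$
\int_0^T\xi\tanh\xi\,dt\le\epsilon,\qquad |Z|\le\epsilon\ \text{ along the whole path}. \tag{4}
$$

*The length of the path.* We may assume $\nu\ge1$. We may also assume $\nu\delta\le1$, since otherwise Eq. (2) is trivial.

On a drift of length $l$, the function $r\dot r=u\cdot x$ is affine with slope 1. The integral of its square is therefore at least $l^3/12$. Moreover $(r\dot r)^2\le\tanh^2\xi\le\xi\tanh\xi$. Summing over the drifts, and using convexity of $l^3$ and Eq. (4), gives
$$
T^3\le12\,\nu^2\epsilon. \tag{5}
$$
Either $\epsilon\le2a$ or $\epsilon\le2\delta T$. In the second case Eq. (5) gives $T^2\le24\delta\nu^2$, whence $\epsilon^2\le96\delta^3\nu^2\le96\delta$. In both cases,
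$$
Y:=\nu\epsilon^2\le96\,\nu\,(a^2+\delta).
$$
It suffices to bound the left side of Eq. (2) by $256Y$. This is immediate if $Y>1/42$, so assume $Y\le1/42$.

*The change of radius.* By the Cauchy–Schwarz inequality and Eqs. (4) and (5),
$$
\Big(\int_0^T|\dot r|\,dt\Big)^2\le T\epsilon\le3Y^{2/3}\le\tfrac14 .
$$
Hence $r\ge1/2$ along the path. By Eq. (3), $\int r\xi\,dt=\int Z\,dt$. Also $|\xi-\tanh\xi|\le\xi\tanh\xi$, which is equivalent to $2|\xi|\le e^{2|\xi|}-1$. Therefore
$$
\tfrac12|r'^2-r^2|=\Big|\int_0^T r\tanh\xi\,dt\Big|\le\Big|\int_0^TZ\,dt\Big|+\int_0^T\xi\tanh\xi\,dt\le T\epsilon+\epsilon\le4\sqrt Y .
$$
Since both radii are at least $1/2$, this gives $|\log(r'/r)|\le16\sqrt Y$. ∎

### 3.2 Compositions of any even order

Fix an even $q\ge2$ and write $\Psi_s=\Psi^{(q)}_s$.

> **Algorithm 1: Isokinetic HMC on a random grid**
>
> The parameters are a step size $h$ and a mean duration $\tau$. With probability $1/2$, stay at $x$. Otherwise proceed as follows.
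>
> (1) Draw independently a uniform unit vector $u$, an exponential time $T$ of mean $\tau$, and an offset $U$ uniform on $(0,h)$.
>
> (2) Cut $[0,T]$ at the points of $U+h\mathbb Z$. For each piece in turn, apply $\Psi_s$, where $s$ is the length of the piece.
>
> (3) Accept the endpoint with probability $\alpha$.

Given $T$, the reflection $t\mapsto T-t$ preserves the law of the grid. So this is a method in the sense of Sec. 2.2, and it is forward when $q=2$.

Assume that $N\ge5$, that $V$ is smooth and bounded below, and that the following hold.

- **(H1)** The function $e^{V/(N+3)}$ is convex.
- **(H2)** Put $\omega=(N+1)/(N-1)$. The probability measure $\mu\propto e^{-\omega V}$ satisfies $\operatorname{Var}_\mu g\le\ell^2\int|\nabla g|^2d\mu$ for all $g\in C_c^\infty$, with $\ell\ge1$.
- **(H3)** For $1\le j\le q+3$, the $j$th derivative of $V$ has operator norm at most $KN$ everywhere.

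Condition (H1) is weaker than convexity of $V$. Condition (H3) says that $V/N$ has bounded derivatives on the scale of the unit of length.

**Theorem 2.** *Under these assumptions, let $0<\theta\le1$ and run Algorithm 1 with*
$$
\tau=\ell\sqrt N,\qquad h=\big(\theta/(N\ell)\big)^{1/q}.
$$
*From an $M$-warm start, the density $\rho_k$ after $k$ iterations satisfies*
$$
\|\rho_k/\rho_{\rm x}-1\|^2\le Me^{-k/312}+C\theta M^2. \tag{6}
$$
*The cost per iteration is at most $C\,\theta^{-1/q}\,\ell^{1+1/q}\,N^{1/2+1/q}$. Here $C$ depends only on $q$ and $K$.*

For the rest of this section, $C$ denotes constants that depend only on $q$ and $K$.

The trajectories are too long for a Gronwall comparison of numerical and exact solutions to be useful. The proof uses only the local error, together with a family of test functions. Let $L=f\cdot\nabla$. For $g\in C_c^\infty(\mathbb R^N)$, define
$$
\psi=Ne^{-V/n}\,u\cdot\nabla g,\qquad \mathcal Ag=e^{V}\,\nabla\cdot\big(e^{-NV/n}\nabla g\big).
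$$

**Lemma 2.** *The function $L\psi$ is even in $u$, and its average over $u$ is $\mathcal Ag$. Moreover,*
$$
\|L\psi\|^2\le11\|\mathcal Ag\|^2,\qquad \|\psi\|^2\le28N\ell^2\|\mathcal Ag\|^2,\qquad \|\nabla\psi\|\le CN\ell\,\|\mathcal Ag\|.
$$
*The functions $\mathcal Ag$ are dense among the mean-zero functions in $L^2(\rho_{\rm x})$.*

Define the defect of a step, and its divergence with respect to $\pi$, by
$$
e_s=(\partial_s\Psi_s)\circ\Psi_s^{-1}-f,\qquad \beta_s=e^V\,\nabla\cdot(e^{-V}e_s).
$$
The divergence is taken on $\mathbb R^N\times S^{N-1}$.

**Lemma 3.** *For $0\le s\le1$, the function $\beta_s$ is bounded, and*
$$
\sup|e_s|\le Cs^q,\qquad \|\beta_s\|\le C\sqrt N\,s^q .
$$

These lemmas are demonstrated in Appendices A and B.

#### 3.2.1 Derivation of Theorem 2

*The numerical curve.* Take $z_0\sim\pi$. Let $t_0=0$ and $t_j=U+(j-1)h$ for $j\ge1$. Define
$$
z_t=\Psi_s(z_{t_j}),\qquad s=t-t_j,\qquad t_j\le t\le t_{j+1}.
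$$
This curve is independent of $T$, and the proposal is $z_T$. It solves $\dot z=(f+e_s)(z)$.

Let $W_t$ and $\alpha_t$ be the values of $W$ and $\alpha$ for the map $z_0\mapsto z_t$. Because $f$ preserves $\pi$, Liouville's formula gives $\dot W_t=-\beta_s(z_t)$. Thus, for almost every $t$,
$$
|\dot\alpha_t|\le\alpha_t\,|\beta_s(z_t)|. \tag{7}
$$
For any Lipschitz function $y(t)$, the exponential law of $T$ gives
$$
\mathbb E\,y(T)-y(0)=\tau\,\mathbb E\,\dot y(T). \tag{8}
$$
Apply this to $\alpha_t$, conditionally on $z_0$ and $U$. Equations (1) and (7) and Lemma 3 yield
$$
1-\mathbb E\alpha_T\le\tau\sup_{s\le h}\|\beta_s\|\le C\theta. \tag{9}
$$

*Pairing with a test function.* Let $\phi(x)$ be bounded with mean zero, and put $\chi=L\psi-\psi/\tau$. Since $\psi$ is odd in $u$, Lemma 2 gives
$$
\langle\phi\psi\rangle=0,\qquad \langle\phi\chi\rangle=\langle\phi\,\mathcal Ag\rangle,\qquad \|\chi\|^2\le39\|\mathcal Ag\|^2 .
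$$
By Eq. (1),
$$
\begin{aligned}
\langle\phi\,\mathcal Ag\rangle
={}&\mathbb E\big[\alpha_T\,(\phi(x_T)-\phi(x_0))\,\chi(z_T)\big]\\
&+\mathbb E\big[(e^{-W_T}-\alpha_T)\,\phi(x_T)\,\chi(z_T)\big]
+\mathbb E\big[\alpha_T\,\phi(x_0)\,\chi(z_T)\big].
\end{aligned}
$$

Algorithm 1 stays put half of the time, so $\mathbb E[\alpha_T(\phi(x_T)-\phi(x_0))^2]=4\mathcal E(\phi)$. By Cauchy–Schwarz and Eq. (1), the first term is at most $2\,\mathcal E(\phi)^{1/2}\|\chi\|$.

In the second term, the weight $e^{-W_T}-\alpha_T$ lies between $0$ and $e^{-W_T}$ and has mean $1-\mathbb E\alpha_T$. By Cauchy–Schwarz and Eqs. (1) and (9), this term is at most $C\sqrt\theta\,\|\phi\|_\infty\|\chi\|$.

For the third term, apply Eq. (8) to $\alpha_t\psi(z_t)$, multiply by $\phi(x_0)/\tau$, and average. This gives
$$
\mathbb E\big[\alpha_T\phi(x_0)\chi(z_T)\big]=-\mathbb E\big[\phi(x_0)\big(\alpha_T\,(e_s\cdot\nabla\psi)(z_T)+\dot\alpha_T\,\psi(z_T)\big)\big].
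$$
By Eqs. (1) and (7) and the two lemmas, its absolute value is at most
$$
C\|\phi\|_\infty\,h^q\big(\|\nabla\psi\|+\sqrt N\,\|\psi\|\big)\le C\theta\,\|\phi\|_\infty\|\mathcal Ag\|.
$$

Now let $\mathcal Ag\to\phi$ in $L^2$. We obtain $\|\phi\|\le(156\,\mathcal E(\phi))^{1/2}+C\sqrt\theta\,\|\phi\|_\infty$, and hence
$$
\|\phi\|^2\le312\,\mathcal E(\phi)+C\theta\,\|\phi\|_\infty^2. \tag{10}
$$

*Iteration.* Put $\phi_k=\rho_k/\rho_{\rm x}-1$. Reversibility gives $\phi_{k+1}=\mathcal P\phi_k$, and so $\|\phi_k\|_\infty\le M$. The holding probability $1/2$ makes $\mathcal P$ positive semidefinite, so
$$
\|\phi_k\|^2-\|\phi_{k+1}\|^2\ge\mathcal E(\phi_k).
$$
Combining this with Eq. (10) and $\|\phi_0\|^2\le M$ proves Eq. (6).

The mean number of steps in a proposal is $1+\tau/h$, and each step has $3^{q/2-1}$ drifts. This gives the cost. ∎

## 4. Student Targets

Let $I\preceq Q\preceq\kappa I$, and set
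$$
V=(N+m)\log w,\qquad w(x)=\big(x^{\mathsf T}Qx+m/N\big)^{1/2}. \tag{11}
$$
This is the law of a Student vector with $m$ degrees of freedom and scale matrix $Q^{-1}$, divided by $\sqrt N$. The division is only a choice of the unit of length.

The usual representation as a Gaussian scale mixture shows that $x^{\mathsf T}Qx$ has the law of $(\chi_N^2/N)/(\chi_m^2/m)$, with independent chi-squared variables. Consequently,
$$
w\ \to\ (m/\chi_m^2)^{1/2}\quad\text{in law as }N\to\infty. \tag{12}
$$

**Theorem 3.** *Fix $m\ge3$ and consider the target (11).*

*(a) Let $Q=I$. There are constants $\varepsilon_m,c_m>0$ and, for each sufficiently large $N$, a 2-warm start with the following property. If a forward method is within total variation distance $\varepsilon_m$ of the target after $k$ iterations from this start, then $k\bar\nu\ge c_mN$.*

*(b) Fix $\kappa\ge1$, $M\ge1$, $\varepsilon>0$ and an even $q\ge2$. For all sufficiently large $N$, Algorithm 1 has a tuning that brings every $M$-warm start within total variation distance $\varepsilon$ of the target at cost at most $CN^{1/2+1/q}$. The constant depends only on $m,\kappa,M,\varepsilon,q$. The tuning depends only on these and on $N$.*

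Taking $q=2$ in (b) shows that the order in (a) is attained with the step of Ref. [1].

### 4.1 Lower bound

By Eq. (12), the variance of $\phi_*$ tends to a limit $v_m>0$. Start from the relative density $1+\bar\phi$, where $\bar\phi=\phi_*-\langle\phi_*\rangle$. This start is 2-warm.

Because $0\le\phi_*\le1$, the total variation distance after $k$ iterations is at least the error in the mean of $\phi_*$. That error is
$$
\langle\bar\phi\,\mathcal P^k\bar\phi\rangle\ge\|\bar\phi\|^2-k\,\mathcal E(\phi_*)\ge\|\bar\phi\|^2-C(m+1)\,k\bar\nu/N .
$$
The first inequality uses the spectral theorem and $1-\lambda^k\le k(1-\lambda)$ for $|\lambda|\le1$. The second is Theorem 1, which applies because $x\cdot\nabla V\le N+m$. Part (a) follows with $\varepsilon_m=v_m/2$. ∎

### 4.2 Upper bound

The Student potential violates (H2) in its tail, and it satisfies (H3) near the origin only with a constant that grows with $N$. We modify it in both places and show that the chain seldom visits them.

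Choose a smooth, convex, nondecreasing function $G$ on $[0,\infty)$ that is constant on $[0,1/2]$ and has $G(t)=t$ for $t\ge1$. Then $G(t)\ge\max\{t,1/2\}$ and $0\le G'\le1$. For $\Lambda\ge8$, define
$$
V_\Lambda=(N+m)\log\frac{G(\Lambda w)}{\Lambda}+G(w/\Lambda)-G(0).
$$
We have $V_\Lambda\ge V$, with equality on $X=\{1/\Lambda\le w\le\Lambda/2\}$. Appendix C verifies that, for large $N$, the potential $V_\Lambda$ satisfies (H1)–(H3) with $\ell=6\Lambda$ and with $K$ independent of $N$.

Let $\rho_\Lambda\propto e^{-V_\Lambda}$. Comparing normalizing constants gives
$$
\rho_\Lambda\ge\rho_{\rm x}\ \text{ on }X,\qquad \rho_\Lambda\le\rho_{\rm x}/\rho_{\rm x}(X)\ \text{ everywhere}. \tag{13}
$$
In particular, the two laws differ by at most $\rho_{\rm x}(X^c)$ in total variation.

*The chance of leaving $X$.* Tune Algorithm 1 for $V_\Lambda$ as in Theorem 2, and consider one proposal for $V_\Lambda$ started from $\rho_\Lambda$. Let $\zeta$ be the piecewise linear function of $w$ that equals 1 for $w\le2/\Lambda$ and for $w\ge\Lambda/4$, and equals 0 on $[3/\Lambda,\Lambda/8]$.

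Every point visited during a step is within $O(h)$ of the start of that step. Also $|\nabla w|\le\sqrt\kappa$, and $h\to0$ as $N\to\infty$. For large $N$, an evaluation outside the interior of $X$ therefore requires $\zeta(x_t)=1$ for some $t\le T$.

At such a time the quantity $y_t=1-\alpha_t(1-\zeta(x_t))$, which starts at $\zeta(x_0)$, equals 1. So the probability $p$ of this event is at most
$$
\mathbb Ey_0+\mathbb E\int_0^T|\dot y_t|\,dt=\mathbb Ey_0+\tau\,\mathbb E|\dot y_T| .
$$
Use Eqs. (1) and (7), Lemma 3, and $\mathbb E_u|u\cdot v|\le|v|/\sqrt N$. For large $N$,
$$
\begin{aligned}
p&\le\int\zeta\,\rho_\Lambda+C\theta+\tau\,(N^{-1/2}+Ch^q)\int|\nabla\zeta|\,\rho_\Lambda\\
&\le C\theta+(1+7\sqrt\kappa\,\Lambda^2)\,\rho_\Lambda(w\le3/\Lambda)+(1+56\sqrt\kappa)\,\rho_\Lambda(w\ge\Lambda/8).
\end{aligned}
$$
Here $C$ may depend on $\Lambda$ but not on $N$ or $\theta$. Let $N\to\infty$ and then $\Lambda\to\infty$. The last two terms tend to zero, by Eqs. (12) and (13) and the exponential upper tail of $\chi_m^2$. So does $\rho_{\rm x}(X^c)$.

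*Coupling.* Suppose that $M\rho_{\rm x}(X^c)\le1/2$. Conditioning an $M$-warm start on $X$ changes it by at most $M\rho_{\rm x}(X^c)$ in total variation. By Eq. (13), the conditioned law is $2M$-warm for $\rho_\Lambda$, and it remains so under the chain for $V_\Lambda$.

Run the chains for $V$ and $V_\Lambda$ from this law with the same random numbers. They agree until an evaluation falls outside the interior of $X$. By Theorem 2, the total variation error of the original chain after $k$ iterations is at most
$$
(M+1)\,\rho_{\rm x}(X^c)+2Mkp+\big(2Me^{-k/312}+4C\theta M^2\big)^{1/2}.
$$
The rate $1/312$ does not depend on $\Lambda$. We may therefore choose $k$ first, then $\Lambda$, and then $\theta$, all independently of $N$, so that this error is below $\varepsilon$ for large $N$. The cost bound of Theorem 2 proves part (b). ∎

### 4.3 The limit set by the dynamics

The exponents in part (b) approach that of the exact flow. Since $|\nabla\phi_*|\le1$, we have $\langle|u\cdot\nabla\phi_*|\rangle\le N^{-1/2}$. Under the exact flow with state-independent refreshment times, a 2-warm law stays 2-warm. The mean of $\phi_*$ thus changes at a rate of at most $2/\sqrt N$.

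From the start used in Sec. 4.1, the exact flow therefore needs an expected total path length of $\Omega(\sqrt N)$ to reach accuracy $\varepsilon_m$. This bounds path length. Whether every splitting with signed coefficients needs $\Omega(\sqrt N)$ force evaluations is not decided here.

## Appendix A. Demonstration of Lemma 2

*The derivative of $\psi$.* We have
$$
Le^{-V/n}=e^{-V/n}\,\frac{u\cdot F}{n},\qquad
L(u\cdot\nabla g)=u^{\mathsf T}\nabla^2g\,u+\frac{F\cdot\nabla g-(u\cdot F)(u\cdot\nabla g)}{n}.
$$
The terms containing $u\cdot F$ cancel in $L\psi$. Let $S$ be the trace-free part of $\nabla^2g$, and put
$$
a=\nabla V\cdot\nabla g/n,\qquad y=\Delta g-Na .
$$
Then
$$
\mathcal Ag=e^{-V/n}y,\qquad L\psi=e^{-V/n}\,(y+Nu^{\mathsf T}Su).
$$
On the sphere, $u^{\mathsf T}Su$ has mean zero and variance $2|S|^2/(N(N+2))$, where $|S|$ is the Frobenius norm. This proves the first assertion.

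Let $\|\cdot\|_*$ be the $L^2$ norm for the measure $e^{-2V/n}\rho_{\rm x}\,dx$, which is a constant multiple of $\mu$. Then
$$
\|\mathcal Ag\|=\|y\|_*,\qquad \|L\psi\|^2\le\|y\|_*^2+2\|S\|_*^2,\qquad \|\psi\|^2=N\|\nabla g\|_*^2. \tag{A1}
$$

*The estimates.* The diffusion generator of $\mu$ sends $g$ to $\Delta g-\omega\nabla V\cdot\nabla g=y-a$. Two integrations by parts give Bochner's identity
$$
\int(y-a)^2\,d\mu=\int\big(|\nabla^2g|^2+\omega\,\nabla g^{\mathsf T}\nabla^2V\,\nabla g\big)\,d\mu .
$$
Here $|\nabla^2g|^2=|S|^2+(y+Na)^2/N$. Condition (H1) says that $\nabla^2V\succeq-\nabla V\nabla V^{\mathsf T}/(N+3)$, so the last term of the integrand is at least $-(N^2-1)a^2/(N+3)$. Collecting terms,
$$
\int\Big(|S|^2+\frac{2(N-1)}{N+3}\,a^2\Big)d\mu\le\int\Big(\big(1-\tfrac1N\big)y^2-4ya\Big)d\mu .
$$
For $N\ge5$ this implies $\|S\|_*^2+\|a\|_*^2\le\|y\|_*^2+4\|y\|_*\|a\|_*$. Hence
$$
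\|S\|_*^2\le5\|y\|_*^2,\qquad \|a\|_*\le(2+\sqrt5)\|y\|_* .
$$
With $\bar g=\int g\,d\mu$, we have $\int|\nabla g|^2d\mu=-\int(g-\bar g)(y-a)\,d\mu$. So (H2) gives
$$
\|\nabla g\|_*\le\ell\,\|y-a\|_*\le(3+\sqrt5)\,\ell\,\|y\|_* .
$$
Since $(3+\sqrt5)^2<28$, the first two estimates of the lemma follow from Eq. (A1).

The same bounds give $\|\nabla^2g\|_*\le C\sqrt N\,\|y\|_*$. Moreover,
$$
\nabla_x\psi=Ne^{-V/n}\big(\nabla^2g\,u+(u\cdot\nabla g)F/n\big),\qquad |\nabla_u\psi|\le Ne^{-V/n}|\nabla g|,
$$
and $|F|/n\le2K$. Averaging over $u$ gives
$$
\|\nabla\psi\|\le\sqrt N\,\|\nabla^2g\|_*+CN\|\nabla g\|_*\le CN\ell\,\|y\|_* .
$$

*Density.* Each $\mathcal Ag$ has mean zero. Suppose that $\phi\in L^2(\rho_{\rm x})$ is orthogonal to all of them. Then $\nabla\cdot(e^{-NV/n}\nabla\phi)=0$ in the sense of distributions, and $\phi$ is smooth by elliptic regularity. Testing the equation with $\eta^2\phi$, for $\eta\in C_c^\infty$, gives
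$$
\int\eta^2|\nabla\phi|^2e^{-NV/n}\,dx\le4\int\phi^2|\nabla\eta|^2e^{-NV/n}\,dx .
$$
Because $V$ is bounded below, $e^{-NV/n}$ is at most a constant times $\rho_{\rm x}$. Let $\eta$ increase to 1 with $\sup|\nabla\eta|\to0$. It follows that $\phi$ is constant, which proves density. ∎

## Appendix B. Demonstration of Lemma 3

Regard $f^{\rm A}$ and $f^{\rm B}$ as vector fields on $\mathbb R^{2N}$. Their flows preserve the set $|u|=1$. By (H3), on this set the fields and their derivatives through order $q+2$ are bounded in operator norm by constants that depend only on $q$ and $K$.

The variational equations and Gronwall's inequality give bounds of the same kind, over bounded time intervals, for the derivatives of orders $1$ through $q+2$ of the two flows, jointly in time and state. The dimension does not enter, because only operator norms are used.

Both $\Psi_s$ and $\Psi_s^{-1}$ are compositions of a fixed number of these flows. By the chain rule, $\partial_s^qe_s$ and its first derivative in $z$ are therefore bounded by $C$ for $0\le s\le1$. Since $\Psi_s$ has order $q$, we have $\partial_s^je_s=0$ at $s=0$ for $j<q$. Taylor's theorem gives
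$$
|e_s|+|\nabla e_s|_{\rm op}\le Cs^q. \tag{B1}
$$
The field $e_s$ is tangent to $\mathbb R^N\times S^{N-1}$. Its covariant derivative is a projection of the ambient derivative, so it obeys the same bound. In particular, $\beta_s$ is bounded.

For a compactly supported tangent field $e_s$, the integrated Bochner identity for vector fields reads
$$
\langle\beta_s^2\rangle=\big\langle\operatorname{tr}(\nabla e_s\,\nabla e_s)+(\operatorname{Ric}+\nabla^2V)(e_s,e_s)\big\rangle .
$$
It extends to the present field by a cutoff in $x$, since $e_s$, $\nabla e_s$, $\nabla V$ and $\nabla^2V$ are bounded.

The trace is at most $2N|\nabla e_s|_{\rm op}^2$. The Ricci curvature of $\mathbb R^N\times S^{N-1}$ is at most $N-2$, and $\nabla^2V\preceq KN\,I$. Equation (B1) now gives $\langle\beta_s^2\rangle\le CNs^{2q}$. ∎

## Appendix C. Verification of the Hypotheses for $V_\Lambda$

The potential $V_\Lambda$ is smooth and bounded below.

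*Condition (H1).* The function $e^{V_\Lambda/(N+m)}$ is a product of positive, nondecreasing, convex functions of $w$. It is therefore nondecreasing and convex in $w$. Since $w$ is convex in $x$, so is $e^{V_\Lambda/(N+m)}$. Raising it to the power $(N+m)/(N+3)\ge1$ preserves convexity.

*Condition (H3).* The potential is constant where $w\le1/(2\Lambda)$. Elsewhere $w$ is the Euclidean norm of an affine function of $x$ and is bounded away from zero. So each of its derivatives of positive order is bounded in terms of $\Lambda$ and $\kappa$. The functions $\log G(\Lambda w)$ and $G(w/\Lambda)$ have bounded derivatives of every positive order in $w$. This gives (H3), with $K$ depending only on $\Lambda,\kappa,m,q$.

*Condition (H2).* Write $Q^{1/2}x=t\vartheta$ with $|\vartheta|=1$. Under $\mu\propto e^{-\omega V_\Lambda}$, the direction $\vartheta$ is uniform and independent of $t$. The density of $t$ is $\lambda(t)\propto t^{N-1}e^{-\omega V_\Lambda}$.

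Put $m'=m(N-1)/N$ and $\gamma=\omega(N+m)-(N-1)$. Then $\gamma\ge m+3$, and $\gamma\to m+3$ as $N\to\infty$. Since $\Lambda G'(\Lambda w)/G(\Lambda w)\le1/w$,
$$
(\log\lambda)'\ge\frac{m'-\gamma t^2}{tw^2}-\frac{\omega\,t\,G'(w/\Lambda)}{\Lambda w},
$$
with equality when $w\ge1/\Lambda$.

Take $N\ge m$ so large that $t_*=(m'/\gamma)^{1/2}$ lies in $[1/2,1]$. For $t\le t_*$ the last term vanishes, so $\lambda$ is nondecreasing. For $t\ge t_*$ equality holds, so $\lambda$ is nonincreasing.

For $t\ge1$ we have $w^2\le2t^2$, and the first term is at most $-3/(2t)$. For $t\ge\Lambda$ the last term contributes at most $-1/(\sqrt2\,\Lambda)$. Thus $(\log\lambda)'\le-1/(2\Lambda)$ for all $t\ge1$. It follows that
$$
\int_0^t\lambda\le\lambda(t)\quad(t\le t_*),\qquad \int_t^\infty\lambda\le3\Lambda\,\lambda(t)\quad(t\ge t_*).
$$
Integration by parts and Cauchy–Schwarz on each side of $t_*$ now give
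$$
\int\big(g(t)-g(t_*)\big)^2\lambda\,dt\le36\Lambda^2\int g'(t)^2\lambda\,dt .
$$
Taking $g(t)=t$ shows that $\mathbb E_\mu t^2\le49\Lambda^2$.

Finally, combine the radial and angular variables as in Ref. [15], using
$$
\operatorname{Var}g=\mathbb E\operatorname{Var}(g\mid\vartheta)+\operatorname{Var}\,\mathbb E(g\mid\vartheta).
$$
The first term is at most $36\Lambda^2\,\mathbb E(\partial_tg)^2$. The sphere has Poincaré constant $1/(N-1)$. By Cauchy–Schwarz in $t$, the second term is therefore at most
$$
\frac{\mathbb Et^2}{N-1}\,\mathbb E|\nabla_\perp g|^2,
$$
where $\nabla_\perp$ is the part of the gradient in the variable $t\vartheta$ orthogonal to $\vartheta$.

The law of $Q^{1/2}x$ thus has Poincaré constant at most $36\Lambda^2$. Since $Q^{-1/2}$ is a contraction, (H2) holds with $\ell=6\Lambda$. ∎
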